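# How Many Units Replace Long Follow-Up? The Exact Sample-Size Exponent for Long-Term Effects in Random Linear Non-Gaussian Panels

Claude

*Autonomous unpublished manuscript*

Forecasts of long-term policy effects usually pair a short experiment with a historical sample that reaches the long-term outcome. We determine how many units are needed when neither sample follows anyone for long. An outcome and $d$ short-term variables are recorded for $T\ge2$ periods, with Gaussian measurement error. They respond linearly, for $H\ge 2T$ periods, to $m$ hidden streams of i.i.d. bounded shocks, and the treatment is an impulse to one stream. The effect on the outcome may follow any bounded path. The responses of the short-term variables are i.i.d. bounded symmetric draws, each either zero or bounded away from zero.

Suppose $dT=(mH)^{\delta+o(1)}$, where $0<\delta<1$ and $1/\delta$ is not an integer. Let $k$ be the first integer above $1+1/\delta$ at which the shocks have a nonzero cumulant. We prove that the required number of units is
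$$n^*=d\left(\frac{mH}{dT}\right)^{k}$$
up to logarithmic factors. Above this size, a polynomial-time algorithm consistently estimates the effect at all $H$ horizons. Below it, if the outcome's responses are also random, no estimator asymptotically beats the prediction "no effect" in mean squared error averaged over the unobserved horizons.

*Key words:* causal inference; long-term policy effects; short panels; cumulants; sample complexity

## 1. Introduction

An agency that tests a food subsidy must decide on its renewal years before the lasting effect on diets is known. It can often enlarge its sample, but it cannot speed up the calendar. The agency would therefore like to know whether more units can replace more time, and at what rate.

The surrogate index of Athey et al. (2019) avoids the wait by borrowing time from a historical sample that records the long-term outcome. Later work keeps such a sample and allows for confounding (Imbens et al. 2022, Hung and Chen 2026, Kawato 2026). Other methods extrapolate from short records by assuming that recent observations summarize the past (Huang et al. 2023, Tran et al. 2024) or that time factors obey a low-order recurrence (Shen 2026).

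Kaynar and Mitrofanov (n.d.) propose learning the causal pathways from the two samples, so that surrogates need not be chosen in advance. They assume that there are no hidden common causes, that recorded variables fully mediate the effect, and that the historical sample contains the long-term outcome. They close by asking how much short-term data an accurate long-term forecast requires.

This paper answers that question in a model where all three assumptions fail. In their place we assume linear dynamics, independent bounded shocks, Gaussian measurement error, and random responses of the short-term variables. We also assume that the treatment acts through a channel that fluctuates naturally.

Shocks of every age contribute to a short window, so the window's distribution contains short pieces of the whole response path. Its $k$th cumulant can store about $(dT)^{k-1}$ such pieces. The experiment supplies the first piece, and the cumulant is used to retrieve the following ones. Higher cumulants store more but are harder to estimate. We show that this tradeoff fixes the sample size for all estimators.

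### 1.1. Contributions

The following results hold in the model of §3.

- *An estimator for horizons that no unit is observed to reach.* We give a polynomial-time algorithm that is consistent simultaneously at all horizons, uniformly over bounded outcome responses. It needs $n^*$ observational units, up to logarithms, and only polylogarithmically many experimental units (§4).
- *A matching lower bound for every bounded shock distribution.* With $o(n^*)$ units and random outcome responses, the data carry vanishing information about the effect at a typical unobserved horizon (§5). The main step is a relative-entropy bound for windows whose dimension grows polynomially.
- *An exchange rate between time, variables and units.* When $dT=(mH)^{\delta+o(1)}$ with $0<\delta<1$ and $1/\delta$ not an integer, the two bounds give the exact exponent. The exponent has jumps, so a slightly longer window can save a polynomial factor in units (§6).

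Section 2 gives background, and §7 discusses limitations. Proofs are in the appendix.

## 2. Cumulants and Linear Causal Models

The cumulants $\kappa_r$ of a bounded variable $\varepsilon$ are defined by $\log \mathbb E e^{u\varepsilon}=\sum_r\kappa_ru^r/r!$. If $\varepsilon$ is not constant, infinitely many are nonzero. Otherwise the left side would be a polynomial of at most linear growth, which forces zero variance.

Joint cumulants are multilinear and add over independent summands. A joint moment is the sum, over partitions of its factors, of the products of the joint cumulants of the blocks. Suppose $Z=\sum_jv_j\varepsilon_j+G$, with i.i.d. $\varepsilon_j$ and independent Gaussian $G$. For $r\ge3$, the $r$th cumulant tensor of $Z$ is then $\kappa_r\sum_jv_j^{\otimes r}$.

### 2.1. Learning from Non-Gaussian Shocks

Cumulants have long been used to identify moving averages from records that span their memory (Lii and Rosenblatt 1982, Giannakis 1987, Velasco 2020). Non-Gaussian first-order autoregressions can also be identified from subsampled series (Tank et al. 2019) and, for suitable known graphs, from one cross-section (Recke et al. 2026). These papers do not give the sample size needed when the memory far exceeds the window.

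A short window is an overcomplete independent component model. Wang and Seigal (2024) study identifiability of such models, and Goyal et al. (2014) give polynomial algorithms under nondegeneracy conditions. Anderson et al. (2014) prove exponential lower bounds in low dimension. For square mixtures, Auddy and Yuan (2023) find the optimal sample size. We know of no earlier matching bounds for the problem studied here.

### 2.2. Ideas Used in the Proofs

Our retrieval step is the recall rule of a higher-order associative memory (Baldi and Venkatesh 1987), in the sequential form of Chaudhry et al. (2023). The capacity $(dT)^{k-1}$ is familiar there for independent patterns. Here the patterns are overlapping shifts of one another, and the memory must be estimated from data.

The principle that the first sufficiently informative moment governs sample size comes from orbit recovery (Bandeira et al. 2023). Our lower bound uses the covering method of Yang and Barron (1999), Lindeberg's replacement method, and the cumulant expansion of Barbour (1986). It also passes from Fisher information to entropy, as is common in entropic central limit theorems (e.g., Bubeck and Ganguly 2018).

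## 3. Problem Setup

An experimental sample has $n_E$ independent units and an observational sample has $n_O$. Each unit is recorded in periods $t=0,\dots,T-1$. We write $Z_{t,0}=Y_t$ for the outcome and $Z_{t,1},\dots,Z_{t,d}$ for the short-term variables, where $d\ge1$. Throughout,
$$2\le T\le H/2,\qquad N=mH,\qquad D=dT\le N.$$

An untreated unit follows
$$Z_{t,a}=\frac1{\sqrt N}\sum_{i=1}^m\sum_{s=0}^{H-1}\theta_{s,a,i}\,\varepsilon_{i,t-s}+G_{t,a},\qquad a=0,\dots,d.\tag{1}$$
The unknown coefficient $\theta_{s,a,i}$ is the response of variable $a$ to a shock of age $s$ in stream $i$. It is zero for $s\notin\{0,\dots,H-1\}$. The factor $N^{-1/2}$ keeps variances bounded. The shocks are hidden common causes of the recorded variables.

### 3.1. Assumptions to Combine Two Short Samples

**Assumption 1 (Randomized Impulse).** *Half of the experimental units, chosen at random, receive treatment $W=1$. Treatment adds $\sqrt N$ to $\varepsilon_{1,0}$, and hence adds $\theta_{t,a,1}$ to $Z_{t,a}$.*

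Representing a policy by naturally occurring shocks is common in macroeconomics (McKay and Wolf 2023). Our scaling makes the effects of constant order. The targets are
$$\tau_h=\mathbb E[Y_h\mid do(W=1)]-\mathbb E[Y_h\mid do(W=0)]=\theta_{h,0,1},\qquad T\le h<H.$$

**Assumption 2 (Shocks and Comparability).** *Both samples share the responses $\theta$. The shocks are i.i.d. across streams, dates and units. They are nonconstant, have mean zero, and satisfy $|\varepsilon|\le B$. The errors $G_{t,a}$ are i.i.d. standard normal. Responses, shocks and errors are independent.*

**Assumption 3 (Random Short-Term Responses).** *For $1\le b\le d$ and $0\le s<H$, the coefficients $\theta_{s,b,i}$ are i.i.d. from a symmetric law $\mu$. This law is supported on $\{0\}\cup\{\rho\le|\theta|\le B\}$ for some $\rho>0$, and is not concentrated at zero. The outcome responses $\theta_{s,0,i}$ are arbitrary fixed numbers in $[-B,B]$.*

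Thus each edge into a short-term variable is present at random, with a weight bounded away from zero. We put $\mu_1=\int|\theta|\,d\mu$ and $\mu_2=\int\theta^2d\mu$. The outcome's effect path may decay, persist, or reverse long after the window closes.

Some condition on the short-term responses is necessary. Suppose they all vanish, $m=1$, and the outcome's path is a single spike at some $h\ge T$. Then the law of the data does not depend on $h$.

The last assumption is used from §5 onward.

**Assumption 4 (Short Window).** *The law $\mu$ and the shock law are fixed, $N\to\infty$, and $\log D/\log N\to\delta\in(0,1)$, where $1/\delta$ is not an integer.*

Constants $c,C>0$ may change between lines. They depend only on $B$, $\mu$, the shock law, the cumulant order $k$, and, where relevant, $\delta$.

## 4. Long-Term Effect Estimation with Two Short Samples

Fix any $k\ge3$ with $\kappa_k\ne0$, and put $n_k=d(N/D)^k$. Let $L=\lfloor T/2\rfloor$. Choose disjoint sets $J_1,\dots,J_{k-1}\subseteq\{1,\dots,L\}\times\{1,\dots,d\}$, each of size $q=\lfloor Ld/(k-1)\rfloor$. Once $D\ge C$, we have $cD\le q\le D$.

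A *cue* is an array $x=(x_{\ell,b})$ with entries in $\{-1,0,1\}$. For $L\le t<T$, define
$$U_t^{(r)}=\sum_{(\ell,b)\in J_r}x_{\ell,b}Z_{t-\ell,b},\qquad R_a(x)=\operatorname{cum}\big(Z_{t,a},U_t^{(1)},\dots,U_t^{(k-1)}\big).$$
The cumulant is taken with the responses held fixed. By (1), the *score* $R_a(x)$ does not depend on $t$ and equals
$$R_a(x)=\kappa_kN^{-k/2}\sum_{s,i}\theta_{s,a,i}\prod_{r=1}^{k-1}\ \sum_{(\ell,b)\in J_r}x_{\ell,b}\,\theta_{s-\ell,b,i}.\tag{2}$$

The *true cue* at horizon $h\ge L$ is $x^h_{\ell,b}=\operatorname{sgn}\theta_{h-\ell,b,1}$. It lists the signs of the treatment's effects in the preceding $L$ periods. The first proposition shows that this cue retrieves the next effect, up to the common factor
$$\lambda=\kappa_kN^{-k/2}(q\mu_1)^{k-1}.$$

**Proposition 1 (Retrieval).** *Suppose Assumptions 2 and 3 hold and $D\ge C\log N$. With probability at least $1-C/N$, for all $L\le h<H$ and $0\le a\le d$,*
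$$\left|\frac{R_a(x^h)}\lambda-\theta_{h,a,1}\right|\le C\sqrt{\frac{\log N}{D}}+C(\log N)^k\sqrt{\frac N{D^{k-1}}}.$$

We estimate the score using the root-of-unity formula of Good (1975) and a median of means.

> **Algorithm 1: Score Estimation**
>
> **Input:** the observational sample, a cue $x$, a variable $a$.
> **Output:** $\hat R_a(x)$.
>
> 1. Split the units into groups of $k$. In each group form $\tilde Z=\sum_{j=1}^k\omega^jZ^{(j)}$, where $\omega$ is a primitive $k$th root of unity.
> 2. Compute $\tilde U_t^{(r)}$ from $\tilde Z$, and set
> $$F=\operatorname{Re}\frac1{k(T-L)}\sum_{t=L}^{T-1}\tilde Z_{t,a}\prod_{r=1}^{k-1}\tilde U^{(r)}_t.$$
> 3. Divide the groups into $\lceil40\log N\rceil$ equal batches, discarding leftovers. Return the median of the batch averages of $F$.

**Proposition 2 (Sampling Error).** *Suppose the conditions of Proposition 1 hold and $n_O\ge C\log N$. With probability at least $1-C/N$, for all $L\le h<H$ and $0\le a\le d$,*
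$$\frac{|\hat R_a(x^h)-R_a(x^h)|}{|\lambda|}\le C\sqrt{\frac{n_k(\log N)^{2k-1}}{n_O}}.$$

The experiment supplies the first cue. It also calibrates $\lambda$, so the values of $\kappa_k$ and $\mu_1$ need not be known. Write $\operatorname{sgn}_\rho(y)=\operatorname{sgn}(y)\mathbf 1\{|y|>\rho/2\}$.

> **Algorithm 2: Forward Retrieval**
>
> **Input:** both samples, $k$, $\rho$.
> **Output:** $\hat\tau_h$ for $0\le h<H$.
>
> 1. **Experiment.** For $t<T$, let $\hat\theta_{t,a}$ be the treated-minus-control mean of $Z_{t,a}$. Throughout, put $\hat s_{t,b}=\operatorname{sgn}_\rho(\hat\theta_{t,b})$ and $\hat x^h_{\ell,b}=\hat s_{h-\ell,b}$.
> 2. **Calibration.** With sums over $L\le t<T$ and $1\le b\le d$, set
> $$\hat\lambda=\sum\hat s_{t,b}\hat R_b(\hat x^t)\Big/\sum\hat s_{t,b}\hat\theta_{t,b}.$$
> 3. **Extension.** For $h=T,\dots,H-1$ in order, set $\hat\theta_{h,a}=\hat R_a(\hat x^h)/\hat\lambda$ for all $a$.
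> 4. Return $\hat\tau_h=\hat\theta_{h,0}$. If a denominator vanishes, return zeros.

For fixed $k$, the algorithm takes $O(n_ED+n_OHTD)$ arithmetic operations. Only signs are passed from one horizon to the next, so errors do not accumulate.

**Theorem 1 (Upper Bound).** *Suppose Assumptions 1–3 hold, $k\ge3$ and $\kappa_k\neq0$. Define*
$$\eta=\sqrt{\frac{n_k(\log N)^{2k-1}}{n_O}}+(\log N)^k\sqrt{\frac{N}{D^{k-1}}}+\sqrt{\frac{\log N}{\min(D,n_E)}}.$$
*If $\eta\le c$, then with probability at least $1-C/N$ over the short-term responses and both samples,*
$$\max_{0\le h<H}|\hat\tau_h-\tau_h|\le C\eta,$$
*and $\hat s_{h,b}=\operatorname{sgn}\theta_{h,b,1}$ for every $0\le h<H$ and $1\le b\le d$.*

The second conclusion is a structure learning guarantee. The algorithm finds exactly which short-term variables the treatment affects at each date, including dates that were never observed.

## 5. The Required Number of Units

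Under Assumption 4, define
$$k_0=\lfloor1/\delta\rfloor+2,\qquad k=\min\{r\ge k_0:\kappa_r\ne0\},\qquad n^*=d(N/D)^k.\tag{3}$$
The order $k$ exists by §2. For large $N$, we have $D^{k_0-2}\le N^{1-c}$ and $D^{k_0-1}\ge N^{1+c}$.

We say that the *outcome responses are random* if they too are drawn i.i.d. from $\mu$, independently of everything else. Let $\Theta$ denote the whole response array, which has $(d+1)N$ entries.

**Proposition 3 (Information in Short Windows).** *Suppose Assumptions 2–4 hold and the outcome responses are random. For all large $N$, the windows of $n$ untreated units satisfy*
$$I\big(\Theta;Z^{(1)},\dots,Z^{(n)}\big)\le C\,dD^{k_0-2}\log N+C\,nN(D/N)^k,$$
*where $I$ denotes mutual information.*

The first term bounds the information in the cumulants of order below $k_0$, which have too few distinct entries to describe $\Theta$. The second bounds everything else in the data. It reaches the order $dN$ only when $n$ reaches the order $n^*$.

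**Theorem 2 (Lower Bound).** *Suppose Assumptions 1–4 hold and the outcome responses are random. For all large $N$, every estimator satisfies*
$$\frac1{H-T}\sum_{h=T}^{H-1}\mathbb E(\hat\tau_h-\tau_h)^2\ge\mu_2-C\,\frac{D^{k_0-2}\log N}N-C\,\frac{n_E+n_O}{n^*}.$$
*This holds even if the estimator knows $\mu$, the shock law, and all responses of age below $T$.*

Predicting zero has error exactly $\mu_2$. The two bounds give the main result.

**Theorem 3 (Exchange Rate).** *Suppose Assumptions 1–4 hold, and define $k$ and $n^*$ by (3).*

*(i) If $n_O\ge n^*(\log N)^{2k}$ and $n_E\ge(\log N)^2$, then Algorithm 2 satisfies $\max_{h<H}|\hat\tau_h-\tau_h|\to0$ in probability, uniformly over the outcome responses.*

*(ii) If $n_E+n_O=o(n^*)$ and the outcome responses are random, then every estimator has mean squared error at least $\mu_2-o(1)$, averaged over $T\le h<H$.*

## 6. Implications for Study Design

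First take $d=m=1$ and $T=H^{\delta}$. Table 1 evaluates Theorem 3 for two kinds of shocks.

**Table 1. Required number of units, up to logarithmic factors.**

| Window length | Shocks with $\kappa_3,\kappa_4,\kappa_5\neq0$ | Uniform $\pm1$ shocks |
|---|---|---|
| $1/2<\delta<1$ | $(H/T)^3$ | $(H/T)^4$ |
| $1/3<\delta<1/2$ | $(H/T)^4$ | $(H/T)^4$ |
| $1/4<\delta<1/3$ | $(H/T)^5$ | $(H/T)^6$ |

For the first kind, a window of length $H^{0.49}$ requires about $H^{2.04}$ units. A window of length $H^{0.51}$ requires about $H^{1.47}$. Extra follow-up is therefore especially valuable when it carries the window past $\sqrt H$.

Additional variables can also replace time. With $m=1$, $T=2$ and $d=H^{0.6}$, about $H^{1.8}$ units observed for two periods are necessary and sufficient. In general the required number of unit-periods is $n^*T=N^k/D^{k-1}$, which depends on the window only through the product $dT$.

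## 7. Conclusion, Limitations, and Future Research

In a linear panel with bounded shocks and random short-term responses, a polynomial number of briefly observed units can replace long follow-up. We have determined the exponent of that polynomial when $1/\delta$ is not an integer, and shown that an efficient algorithm attains it.

The result is an average-case statement about the short-term responses. Their independence across ages excludes smooth paths for those variables, although the outcome's path is unrestricted. The algorithm uses the gap $\rho$ and a suitable order $k$, while the lower bound uses the Gaussian measurement error. The constants depend on $k$, and we have not assessed performance on data.

Three questions remain open here: the logarithmic gap between the bounds, the behavior when $1/\delta$ is an integer, and the exponent when short-term responses are correlated across ages.

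## References

Anderson J, Belkin M, Goyal N, Rademacher L, Voss J (2014). The more, the merrier: The blessing of dimensionality for learning large Gaussian mixtures. *COLT*.

Athey S, Chetty R, Imbens GW, Kang H (2019). The surrogate index. NBER Working Paper 26463.

Auddy A, Yuan M (2023). Large dimensional independent component analysis: Statistical optimality and computational tractability. Preprint.

Baldi P, Venkatesh SS (1987). Number of stable points for spin-glasses and neural networks of higher orders. *Physical Review Letters* 58.

Bandeira AS, Blum-Smith B, Kileel J, Niles-Weed J, Perry A, Wein AS (2023). Estimation under group actions: Recovering orbits from invariants. *Applied and Computational Harmonic Analysis* 66.

Barbour AD (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields* 72.

Bubeck S, Ganguly S (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *International Mathematics Research Notices*.

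Chaudhry HT, Zavatone-Veth JA, Krotov D, Pehlevan C (2023). Long sequence Hopfield memory. *NeurIPS*.

Giannakis GB (1987). Cumulants: A powerful tool in signal processing. *Proceedings of the IEEE* 75.

Good IJ (1975). A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society* 78.

Goyal N, Vempala S, Xiao Y (2014). Fourier PCA and robust tensor decomposition. *STOC*.

Gross L (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97.

Horn RA, Johnson CR (1991). *Topics in Matrix Analysis*. Cambridge University Press.

Huang S, Wang C, Yuan Y, Zhao J, Zhang J (2023). Estimating effects of long-term treatments. arXiv:2308.08152.

Hung TC, Chen YC (2026). The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712.

Imbens G, Kallus N, Mao X, Wang Y (2022). Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234.

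Kawato K (2026). What should an experiment measure? arXiv:2611.30599.

Kaynar N, Mitrofanov D (n.d.). Long-term policy impact estimation with causal structure learning. Working paper.

Lii KS, Rosenblatt M (1982). Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Annals of Statistics* 10.

McDiarmid C (1989). On the method of bounded differences. *Surveys in Combinatorics*.

McKay A, Wolf CK (2023). What can time-series regressions tell us about policy counterfactuals? *Econometrica* 91.

O'Donnell R (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Recke CO, Lumpp S, Kushnerchuk N, Oldekop J, Li J, Coons JI, Robeva E (2026). Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818.

Shen D (2026). From control to treatment: Causal forecasting beyond the observed panel. arXiv:2606.18512.

Tank A, Fox EB, Shojaie A (2019). Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika* 106.

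Tran A, Bibaut A, Kallus N (2024). Inferring the long-term causal effects of long-term treatments from short-term experiments. *ICML*.

Tropp JA (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Velasco C (2020). Identification and estimation of structural VARMA models using higher order dynamics. arXiv:2009.04428.

Wang K, Seigal A (2024). Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

Yang Y, Barron A (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.

## Appendix

### A. Standard Tools

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The largest Euclidean row norm of $A$ is $\operatorname{row}(A)$, and $\circ$ is the entrywise product.

**(F1) Bounded differences** (McDiarmid 1989). Suppose changing the $i$th of several independent arguments changes $f$ by at most $c_i$. Then $\mathbb P(|f-\mathbb Ef|>t)\le2\exp(-2t^2/\sum c_i^2)$. Hence $\|f-\mathbb Ef\|_{L^p}\le C(p\sum c_i^2)^{1/2}$.

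**(F2) Hypercontractivity** (O'Donnell 2014, Theorem 9.21). A polynomial $f$ of degree at most $g$ in independent uniform signs satisfies $\|f\|_{L^p}\le(p-1)^{g/2}\|f\|_{L^2}$ for $p\ge2$.

**(F3) Matrix sign series** (Tropp 2012). For independent uniform signs $\zeta_j$ and fixed $d_1\times d_2$ matrices $A_j$,
$$\mathbb P\Big(\Big\|\sum\zeta_jA_j\Big\|>t\Big)\le(d_1+d_2)e^{-t^2/2\sigma^2},\qquad\sigma^2=\max\Big\{\Big\|\sum A_jA_j^\top\Big\|,\Big\|\sum A_j^\top A_j\Big\|\Big\}.$$

**(F4) Schur products** (Horn and Johnson 1991, §5.5). We have $\|(PQ^\top)\circ A\|\le\operatorname{row}(P)\operatorname{row}(Q)\|A\|$. Taking $Q=I$ gives $\|P\circ A\|\le\operatorname{row}(P)\|A\|$. Also $\operatorname{row}(P\circ A)\le\operatorname{row}(P)\operatorname{row}(A)$ and $\operatorname{row}(A)\le\|A\|$.

**(F5) Gaussian log-Sobolev inequality** (Gross 1975). If $Z$ has a smooth positive density $p$ and $\Sigma\succeq I$, then
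$$\mathrm{KL}\big(p\,\|\,\mathcal N(0,\Sigma)\big)\le\tfrac12\,\mathbb E|Z+\Sigma\nabla\log p(Z)|^2.$$

**(F6) Hermite expansions.** Let $\varphi$ be the standard normal density, and put $\mathrm{He}_r=\varphi^{-1}(-\nabla)^{\otimes r}\varphi$. For standard normal $G$, different orders are orthogonal. For a symmetric tensor $A$, we have $\mathbb E\langle A,\mathrm{He}_r(G)\rangle^2=r!\|A\|_F^2$. Moreover,
$$e_v(g):=\frac{\varphi(g-v)}{\varphi(g)}=\sum_{r\ge0}\frac{\langle v^{\otimes r},\mathrm{He}_r(g)\rangle}{r!}.$$

**(F7) Cumulant expansion** (cf. Barbour 1986). For a centered variable $|\varepsilon|\le B$ and a smooth function $f$,
$$\Big|\mathbb E\,\varepsilon f(\varepsilon)-\sum_{r=1}^{r_0-1}\frac{\kappa_{r+1}}{r!}\mathbb Ef^{(r)}(\varepsilon)\Big|\le C_{r_0}\int_{-B}^B|f^{(r_0)}(y)|\,dy.$$
To see this, expand $\mathbb E\,\varepsilon e^{u\varepsilon}=(\log\mathbb Ee^{u\varepsilon})'\,\mathbb Ee^{u\varepsilon}$ in $u$. The left side of the inequality therefore vanishes on polynomials of degree below $r_0$. Taylor's formula bounds the remainder.

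### B. Proofs for Section 4

For $b\ge1$, write $\theta_{s,b,i}=|\theta_{s,b,i}|\zeta_{s,b,i}$. By symmetry of $\mu$, we may take the $\zeta$'s to be independent uniform signs, independent of the magnitudes. There are at most $2N^2$ pairs $(h,a)$, so failure probabilities of order $N^{-5}$ survive the union bounds below.

**Proof of Proposition 1.** Fix $(h,a)$ and put $x=x^h$ in (2).

*Step 1: the matching term.* The term $(s,i)=(h,1)$ of the sum is
$$\theta_{h,a,1}\prod_r\sum_{(\ell,b)\in J_r}|\theta_{h-\ell,b,1}|.$$
By (F1), outside an event of probability $CN^{-5}$, it equals $\theta_{h,a,1}(q\mu_1)^{k-1}\big(1+O(\sqrt{\log N/q})\big)$.

*Step 2: the other terms.* Let $f$ be their sum. If $a\ge1$, multiply $f$ by $\zeta_{h,a,1}$, which leaves $|f|$ unchanged. Condition on the magnitudes and expand the products. This gives at most $Nq^{k-1}$ terms, each a coefficient of size at most $B^k$ times a product of signs.

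A term is indexed by $(s,i)\ne(h,1)$ and a choice of $(\ell_r,b_r)\in J_r$ for each $r$. Let $P$ consist of the points $(-\ell_r,b_r)$, together with $(0,a)$ if $a\ge1$. The sets $J_r$ are disjoint, so $P$ determines the choices. The term's product of signs runs over the symmetric difference
$$Q=\big((h+P)\times\{1\}\big)\ \triangle\ \big((s+P)\times\{i\}\big),$$
where shifts act on the time coordinate. In particular, $|Q|\le2k$.

*Step 3: each $Q$ arises from at most $4k^3$ terms.* If $i\ne1$, then $Q$ determines $i$. Its part in stream 1 determines $P$, and its part in stream $i$ then determines $s$.

If $i=1$, then $Q$ lies wholly in stream 1. Put $u=s-h\ne0$. Take a maximal progression $p,p+u,\dots,p+(w-1)u$ in $h+P$, so that $1\le w\le k$. Both $p$ and $p+wu$ belong to $Q$. Hence $Q$ leaves at most $(2k)^2k$ possible values of $u$.

Given $u$, the set $P$ is determined. Indeed, the symmetric difference of two candidates would be finite and invariant under a nonzero shift, and therefore empty.

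*Step 4: concentration.* Products of signs over distinct sets are orthonormal. Step 3 therefore gives $\|f\|_{L^2}^2\le4k^3B^{2k}Nq^{k-1}$. Apply (F2) with $p=5\log N$, followed by Markov's inequality. With probability at least $1-N^{-5}$,
$$|f|\le C(\log N)^k\sqrt{Nq^{k-1}}.$$
Divide by $(q\mu_1)^{k-1}$ and use $q\ge cD$. ∎

**Proof of Proposition 2.** Fix $(h,a)$ and use the cue $x^h$. Put $U_t^{(0)}=Z_{t,a}$. Collect one unit's shocks and measurement errors in a vector $\xi$, which has independent coordinates. Then $(U_t^{(r)})_{L\le t<T}=A^{(r)}\xi$ for matrices $A^{(r)}$ determined by the responses.

*Step 1: matrix norms.* By (1), $\operatorname{row}(A^{(0)})\le\sqrt{B^2+1}$.

Let $V$ be the matrix that maps the shocks to the $D$ short-term measurements. Each response occupies entries of $V$ in distinct rows and distinct columns. Conditional on the magnitudes, the two matrices defining $\sigma^2$ in (F3) are therefore diagonal. Their entries are at most $B^2$ and $B^2D/N$, respectively. Thus $\|V\|\le C\sqrt{\log N}$ with probability at least $1-N^{-5}$.

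The same argument, with $\sigma^2\le q$, applies to the matrix that maps those measurements to $(U^{(r)}_t)_t$. Outside an event of probability $CN^{-5}$, we obtain
$$\|A^{(r)}\|\le\alpha:=C\sqrt q\,\log N\qquad(1\le r<k).$$
Condition from now on on responses for which this holds.

*Step 2: the mean.* Consider a joint cumulant of $p$ factors $\tilde U$ and $p'$ conjugated factors. It equals the corresponding cumulant of the $U$'s times $\sum_j\omega^{j(p-p')}$. This multiplier is $k$ if $k$ divides $p-p'$, and zero otherwise.

Put $\Pi_t=\prod_{r=0}^{k-1}\tilde U_t^{(r)}$. In the partition expansion of $\mathbb E\Pi_t$, only the one-block partition survives. Hence $\mathbb EF=R_a(x^h)$.

*Step 3: the variance.* Expand $\mathbb E\,\Pi_t\overline{\Pi_{t'}}$ over partitions. The partition into the two full products gives the product of the means. In every other surviving partition, each block has equally many unconjugated and conjugated factors.

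Let such a block use the index sets $S,S'\subseteq\{0,\dots,k-1\}$ on its two sides. As a matrix in $(t,t')$, its cumulant is $A_S\Lambda A_{S'}^\top$. Here $A_S$ is the entrywise product of the $A^{(r)}$ with $r\in S$, and $\Lambda$ is diagonal with entries bounded by $C$.

Some block contains a nonzero index on both sides. Any block with $|S|\ge2$ does. If there is no such block, there are $k\ge3$ blocks, and at most two involve the index 0.

Use (F4) to bound this block's matrix in operator norm. Then use (F4) to multiply in the other blocks, which requires only row norms. The entrywise product of all the block matrices has operator norm at most $C\alpha^{2k-2}$. The sum of its entries is therefore at most $C(T-L)\alpha^{2k-2}$ in absolute value. Summing over partitions gives
$$\frac{\operatorname{Var}F}{\lambda^2}\le\frac{C\alpha^{2k-2}}{T\lambda^2}\le\frac{CN^k(\log N)^{2k-2}}{TD^{k-1}}=Cn_k(\log N)^{2k-2}.$$

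*Step 4: the median.* Each batch contains at least $cn_O/\log N$ groups. By Chebyshev's inequality, its average lies within two of its standard deviations of $R_a(x^h)$ with probability at least $3/4$. By (F1), the median fails to do so with probability at most $2N^{-5}$. ∎

**Proof of Theorem 1.** For small enough $c$, the condition $\eta\le c$ implies the conditions of both propositions.

Given the responses, each centered $Z_{t,a}$ is sub-Gaussian with a bounded parameter, because $N^{-1}\sum_{s,i}\theta_{s,a,i}^2\le B^2$. Combine this with Propositions 1 and 2 and (F1). With probability at least $1-C/N$, all of the following hold:

1. $|\hat\theta_{t,a}-\theta_{t,a,1}|\le C\eta$ for all $t<T$ and all $a$.
2. $|\hat R_a(x^h)/\lambda-\theta_{h,a,1}|\le C\eta$ for all $L\le h<H$ and all $a$.
3. The average of $|\theta_{t,b,1}|$ over $L\le t<T$ and $1\le b\le d$ is at least $\mu_1/2$.

These events involve only the true cues, so reusing the observational sample at every horizon causes no difficulty.

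Since $C\eta<\rho/2$, property 1 makes every sign before period $T$ correct. The calibration step therefore uses true cues, and properties 1–3 give $|\hat\lambda/\lambda-1|\le C\eta$.

Suppose all signs before period $h\ge T$ are correct. Then $\hat x^h=x^h$, and property 2 gives $|\hat\theta_{h,a}-\theta_{h,a,1}|\le C\eta$ with a constant independent of $h$. For small enough $c$ this is below $\rho/2$, so the signs at period $h$ are correct. Induction completes the proof. ∎

### C. Proofs for Section 5

In this section all responses are i.i.d. from $\mu$, and $N$ is large. Put $\gamma=\sqrt{D/N}$, so that $N^{-1/2}\le\gamma\le N^{-c}$. Write an untreated window as
$$Z=S+G,\qquad S=\sum_{j=1}^Mv_j\varepsilon_j.$$
The window has dimension $(d+1)T\le2D$. The index $j$ runs over pairs $(i,u)$ of a stream and a date $-H<u<T$, and $(v_j)_{t,a}=N^{-1/2}\theta_{t-u,a,i}$. Thus $M\le2N$ and $|v_j|\le C\gamma$. Define
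$$K_r^j=\sum_{j'\le j}v_{j'}^{\otimes r},\qquad K_r=K_r^M.$$
Let $p_\Theta$ be the density of $Z$ given $\Theta$. Its covariance is $\Sigma_\Theta=I+\kappa_2K_2$.

**Lemma 1.** *For fixed $r,p\ge2$ and every $j$, the random variable $\|K_r^j-\mathbb EK_r^j\|_F$ has $L^p$ norm at most $C_{r,p}\sqrt N\gamma^r$.*

*Proof.* An entry of $K_r^j$ is $N^{-r/2}$ times a sum of at most $M$ products of $r$ responses. It involves at most $rM$ responses, each appearing in at most $r$ products. By (F1), the centered entry has $L^p$ norm at most $C_{r,p}N^{(1-r)/2}$. Apply Minkowski's inequality in $L^{p/2}$ to the sum of the at most $(2D)^r$ squared entries. ∎

Let $\Gamma$ list the entries of $K_2,\dots,K_{k_0-1}$, each rounded down to a multiple of $N^{-k}$. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\Gamma$. Primes mark quantities built from $\Theta'$. By construction,
$$\|K_r-K_r'\|_F\le(2D)^{r/2}N^{-k}\le C\gamma^k\qquad(2\le r<k_0).\tag{4}$$

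**Lemma 2.** *The Shannon entropy of $\Gamma$ is at most $CdD^{k_0-2}\log N$.*

*Proof.* An entry of $K_r$ sums over every shock date that contributes to it. It is therefore unchanged when all its time indices are shifted together within the window. Shifting the smallest time index to zero leaves at most $r(d+1)^rT^{r-1}\le CdD^{r-1}$ distinct entries. Each entry is bounded by $C$, so its rounded value has at most $CN^k$ possibilities. ∎

The next two lemmas bound what one window reveals beyond $\Gamma$.

**Lemma 3.** *If $\delta>1/2$, then $\mathbb E\,\mathrm{KL}\big(p_\Theta\|\mathcal N(0,\Sigma_{\Theta'})\big)\le CN\gamma^{2k}$.*

*Proof.* Here $k_0=3$. The log-ratio of two centered Gaussian densities is quadratic, so
$$\mathrm{KL}\big(p_\Theta\|\mathcal N(0,\Sigma_{\Theta'})\big)=\mathrm{KL}\big(p_\Theta\|\mathcal N(0,\Sigma_\Theta)\big)+\mathrm{KL}\big(\mathcal N(0,\Sigma_\Theta)\|\mathcal N(0,\Sigma_{\Theta'})\big).$$
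Both covariances dominate $I$, and their difference is small by (4). The last term is thus at most $C\|\Sigma_\Theta-\Sigma_{\Theta'}\|_F^2\le C\gamma^{2k}$.

*Step 1: reduction to conditional means.* Fix $\Theta$ and write $p=p_\Theta$. Since $\nabla\log p(Z)=-\mathbb E[G\mid Z]$, (F5) bounds the first term by $\frac12\mathbb E|w|^2$, where
$$w=\mathbb E[Z-\Sigma_\Theta G\mid Z]=\sum_jv_j\,\mathbb E\big[\varepsilon_j-\kappa_2\langle v_j,G\rangle\mid Z\big].$$

*Step 2: expansion.* Fix $j$, a point $x$, and an integer $r_0>k$. Apply (F7) to
$$f(y)=\mathbb E\,\varphi\big(x-(S-v_j\varepsilon_j)-yv_j\big).$$
By Bayes' formula,
$$\frac{\mathbb E\,\varepsilon f(\varepsilon)}{p(x)}=\mathbb E[\varepsilon_j\mid Z=x],\qquad\frac{\mathbb Ef^{(r)}(\varepsilon)}{p(x)}=\mathbb E\big[\langle v_j^{\otimes r},\mathrm{He}_r(G)\rangle\mid Z=x\big],$$
and
$$\frac{f^{(r_0)}(y)}{p(x)}=\mathbb E\Big[\partial_z^{r_0}e_{zv_j}(G)\big|_{z=y-\varepsilon_j}\ \Big|\ Z=x\Big].$$
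By (F6), $\|\partial_z^{r_0}e_{zv_j}(G)\|_{L^2}\le C\gamma^{r_0}$ for $|z|\le2B$. Conditional expectation contracts $L^2$, so
$$\mathbb E[\varepsilon_j\mid Z]=\sum_{r=1}^{r_0-1}\frac{\kappa_{r+1}}{r!}\mathbb E\big[\langle v_j^{\otimes r},\mathrm{He}_r(G)\rangle\mid Z\big]+O_{L^2}(\gamma^{r_0}).$$

The term $r=1$ cancels in $w$, and $\kappa_r=0$ for $3\le r<k$. By (F6),
$$\mathbb E\Big|\sum_jv_j\langle v_j^{\otimes r},\mathrm{He}_r(G)\rangle\Big|^2=r!\,\|K_{r+1}\|_F^2.$$
Consequently,
$$\mathbb E\big[|w|^2\mid\Theta\big]\le C\sum_{r=k}^{r_0}\|K_r\|_F^2+CN^2\gamma^{2r_0+2}.$$

*Step 3: averaging over responses.* By symmetry of $\mu$, an entry of $\mathbb EK_r$ vanishes unless its indices can be grouped into equal pairs. Hence $\mathbb EK_r=0$ for odd $r$. For even $r\ge4$, the inequality $D^2\ge N$ gives
$$\|\mathbb EK_r\|_F^2\le CD^{r/2}N^{2-r}\le CN\gamma^{2r}.$$
Together with Lemma 1, this yields $\mathbb E\|K_r\|_F^2\le CN\gamma^{2k}$ for $k\le r\le r_0$. Finally, choose the constant $r_0$ so large that $N\gamma^{2r_0+2}\le\gamma^{2k}$. ∎

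**Lemma 4.** *If $\delta<1/2$, then $\mathbb E\,\mathrm{KL}(p_\Theta\|p_{\Theta'})\le CN\gamma^{2k}$.*

*Proof.* Write $p=p_\Theta$ and $p'=p_{\Theta'}$. Put $\beta=N^{1/4}\gamma$, so that $\gamma\le\beta\le N^{-c}$.

*Step 1: notation.* Let $\Phi(u)=\sum_r\langle\Phi_r,u^{\otimes r}\rangle$, with symmetric coefficient tensors. We only use series that are finite sums of polynomials times moment generating functions of bounded random vectors. Define
$$\Phi[\varphi]=\varphi\sum_r\langle\Phi_r,\mathrm{He}_r\rangle.$$
The Laplace transform of this function is $\Phi(u)e^{|u|^2/2}$. Multiplying $\Phi$ by a moment generating function therefore convolves $\Phi[\varphi]$ with the corresponding law. This cannot increase the $L^1$ norm. By (F6),
$$\|\Phi[\varphi]\|_1\le\sum_r\sqrt{r!}\,\|\Phi_r\|_F.\tag{5}$$
The coefficients of a product satisfy $\|(\Phi\Psi)_r\|_F\le\sum_{a+b=r}\|\Phi_a\|_F\|\Psi_b\|_F$.

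*Step 2: truncated ratios.* Let $\psi_j(u)=\mathbb E_\varepsilon\, e^{\langle u,v_j\rangle\varepsilon}$. Its coefficient of degree $r$ has norm at most $(C\gamma)^r/r!$. As formal power series,
$$\Xi_j:=\prod_{i\le j}\frac{\psi_i}{\psi_i'}=\exp\Big(\sum_{r\ge2}\frac{\kappa_r}{r!}\big\langle K_r^j-(K_r^j)',u^{\otimes r}\big\rangle\Big).\tag{6}$$
Fix a large integer $r_0$, and let $\pi_j$ be the part of $\Xi_j$ of degree below $r_0$.

The arrays $\Theta$ and $\Theta'$ have the same law. Lemma 1 thus bounds every fixed moment norm of $\|K_r^j-(K_r^j)'\|_F$ by $C\sqrt N\gamma^r\le C\beta^r$. By Hölder's inequality, the coefficient of degree $r$ in $\pi_j$ has expected norm at most $C\beta^r$.

*Step 3: replacement.* Define
$$\Phi^{(j)}=\pi_j\prod_{i\le j}\psi_i'\prod_{i>j}\psi_i,$$
so that $\Phi^{(0)}[\varphi]=p$. The difference $\Phi^{(j)}-\Phi^{(j-1)}$ is a moment generating function times
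$$E_j=\pi_j\psi_j'-\pi_{j-1}\psi_j.$$
Since $\Xi_j\psi_j'=\Xi_{j-1}\psi_j$, the series $E_j$ has no terms of degree below $r_0$. By (5) and Step 2,
$$\mathbb E\|E_j[\varphi]\|_1\le C\sum_{a<r_0}\ \sum_{b\ge r_0-a}\sqrt{(a+b)!}\ \beta^a\frac{(C\gamma)^b}{b!}\le C\beta^{r_0}.$$
Summing over $j$ gives
$$p=\Phi^{(M)}[\varphi]+e,\qquad\mathbb E\|e\|_1\le CN\beta^{r_0}.$$

*Step 4: the main term.* By Bayes' formula, $\Phi^{(M)}[\varphi]=p'(1+g)$, where
$$g(x)=\mathbb E\Big[\sum_{1\le r<r_0}\langle(\pi_M)_r,\mathrm{He}_r(G)\rangle\ \Big|\ S'+G=x\Big]$$
and the responses are held fixed. Jensen's inequality and (F6) give
$$\int g^2p'\le\sum_{1\le r<r_0}r!\,\|(\pi_M)_r\|_F^2.$$

For $2\le r<r_0$, every fixed moment norm of $\|\kappa_r(K_r-K_r')\|_F$ is at most $C\sqrt N\gamma^k$. This follows from (4) when $r<k_0$, from $\kappa_r=0$ when $k_0\le r<k$, and from Lemma 1 when $r\ge k$.

By (6), each nonconstant coefficient of $\pi_M$ is a finite combination of products of these tensors. Since $\sqrt N\gamma^k\le\beta^2\le1$, Hölder's inequality yields $\mathbb E\int g^2p'\le CN\gamma^{2k}$.

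*Step 5: relative entropy.* Put $y=p/p'$ and $\chi(y)=y\log y-y+1$. Then $\mathrm{KL}(p\|p')=\int p'\chi(y)$, and
$$\chi(y)\le\min\big\{(y-1)^2,\ |y-1|(1+\log_+y)\big\}.$$
Where $|e|\le p'|g|$, the first bound gives $\chi(y)\le4g^2$. Elsewhere $|p-p'|\le2|e|$. On that set we use the second bound and Cauchy–Schwarz, noting that $|p-p'|\le p$ when $y>1$. This gives
$$\mathrm{KL}(p\|p')\le4\int g^2p'+2\|e\|_1+\Big(2\|e\|_1\int p\,(\log_+y)^2\Big)^{1/2}.$$

We have $p\le\varphi(0)$. Jensen's inequality gives $\log p'(x)\ge\log\varphi(0)-\frac12(|x|^2+CD)$. Since $\mathbb E[|Z|^4\mid\Theta]\le CD^2$, the last integral is at most $CD^2$. Therefore
$$\mathbb E\,\mathrm{KL}(p\|p')\le CN\gamma^{2k}+CN\beta^{r_0}+CD\,(N\beta^{r_0})^{1/2}.$$
Because $\beta\le N^{-c}$ and $N\gamma^{2k}\ge N^{1-k}$, a large constant $r_0$ makes the last two terms negligible. ∎

**Proof of Proposition 3.** Let $\mathbf Z$ denote the $n$ windows. Given $\Gamma$, take $\Theta'$ independent of $(\Theta,\mathbf Z)$. Then
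$$I(\Theta;\mathbf Z)\le\operatorname{Ent}(\Gamma)+I(\Theta;\mathbf Z\mid\Gamma,\Theta').$$
Mutual information is at most the average divergence from any reference law. The last term is therefore at most $n\,\mathbb E\,\mathrm{KL}(p_\Theta\|Q_{\Theta'})$ for any law $Q_{\Theta'}$ determined by $\Theta'$. Apply Lemma 2, together with Lemma 3 if $\delta>1/2$ and Lemma 4 if $\delta<1/2$. Assumption 4 excludes $\delta=1/2$. ∎

**Proof of Theorem 2.** Let $\mathcal O$ consist of all responses of age below $T$ and the untreated windows of all $n=n_E+n_O$ units. Both samples can be generated from $\mathcal O$ and independent randomization. It suffices to consider estimators based on $\mathcal O$.

The responses are independent, so the chain rule gives
$$\sum_{s=T}^{H-1}\sum_{a=0}^d\sum_{i=1}^mI(\theta_{s,a,i};\mathcal O)\le I\big((\theta_{s,a,i})_{s\ge T};\mathcal O\big)\le I(\Theta;\mathbf Z).$$
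The joint law is invariant under relabeling the $d+1$ variables or the $m$ streams. Each summand therefore equals $I(\tau_s;\mathcal O)$. By Proposition 3 and $H-T\ge H/2$,
$$\frac1{H-T}\sum_{h=T}^{H-1}I(\tau_h;\mathcal O)\le C\,\frac{D^{k_0-2}\log N}N+C\,\frac n{n^*}.$$

Each $\tau_h$ has mean zero and lies in $[-B,B]$. Pinsker's inequality gives $\mathbb E\big(\mathbb E[\tau_h\mid\mathcal O]\big)^2\le2B^2I(\tau_h;\mathcal O)$. The least achievable mean squared error is $\mu_2-\mathbb E\big(\mathbb E[\tau_h\mid\mathcal O]\big)^2$. Averaging over $h$ proves the claim. ∎

**Proof of Theorem 3.** Under the conditions of (i), the first and third terms of $\eta$ tend to zero. The second tends to zero because $D^{k-1}\ge N^{1+c}$. Theorem 1 applies, and its constants do not depend on the outcome responses. Part (ii) follows from Theorem 2, since $D^{k_0-2}\le N^{1-c}$. ∎
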